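# Data piling and the consistency of principal machines with proportionally many noise predictors

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study principal machines for sufficient dimension reduction with a fixed convex Lipschitz classification loss, when $p/n\to\gamma\in(0,1)$. A noisy dichotomized response depends on a fixed number of predictors. The other predictors are independent noise with a common symmetric law and five moments. We find a sharp threshold $\gamma_c$. Below it, with probability tending to one, the estimator is exactly the one computed without the noise predictors. Above it, the estimator is inconsistent. The threshold can be positive only if the population piles up on a corner of the loss. It is therefore zero for principal distance-weighted discrimination, contrary to the claim that $p<n$ suffices for consistency. It is positive for the principal support vector machine when the active predictors take finitely many values, apart from exactly balanced cases. For a symmetric binary index with labels flipped with probability $\epsilon$, we find the supremum of the threshold over all such losses that give a nonzero direction. It equals $1-\{18+o(1)\}\epsilon\log(1/\epsilon)$ as $\epsilon\to0$, and the hinge loss attains this expansion.

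**KEYWORDS**

data piling, distance-weighted discrimination, exact recovery, phase transition, sufficient dimension reduction

## 1 | INTRODUCTION

Sufficient dimension reduction (SDR) replaces a $p$-dimensional predictor $X$ by a few linear combinations $B^TX$ such that $Y\perp\!\!\!\perp X\mid B^TX$. Sliced inverse regression (Li, 1991) estimates $B$ from the means of $X$ within slices of the response. The principal support vector machine (PSVM) of Li, Artemiou, and Li (2011) splits the response at a dividing point and uses the normal vector of a separating hyperplane. Other convex losses give other *principal machines*; see, for example, Shin and Artemiou (2017).

Randall, Artemiou, and Qiao (2020) took their loss from distance-weighted discrimination (Marron, Todd, & Ahn, 2007). This classifier was designed to avoid *data piling*, in which many observations project to the same value. Their Theorem 5 asserts that the resulting method, PDWD, is consistent when $n$ and $p$ diverge with $p<n$. They also suggest that piling may help PSVM to align its hyperplane, and they examine how far both estimators move when noise predictors are appended to a dataset.

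In this paper we determine how many noise predictors a principal machine can tolerate. We assume a noisy response, a fixed number of active predictors, independent and identically distributed symmetric noise predictors with five moments, and a fixed convex Lipschitz classification loss. For $p/n\to\gamma\in(0,1)$, Theorem 1 gives a threshold $\gamma_c$ below which the noise predictors do not move the estimator at all, and above which they make it inconsistent.

The threshold is at most the probability that an observation lies on a corner of the loss at the population solution. Thus PDWD is inconsistent for every $\gamma\in(0,1)$. If the active predictors have a density and the population direction is nonzero, no other loss in the class does better. With discrete active predictors, however, PSVM can find the direction *exactly*, without a sparsity penalty. For a symmetric binary index with 5% of the labels flipped, it does so up to $p\approx0.44n$. Theorem 2 gives the limit of what any loss in the class can achieve in that example.

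The negative conclusion is expected for normal predictors. Lin, Zhao, and Liu (2018) proved the corresponding result for sliced inverse regression. Huang (2017) and Taheri, Pedarsani, and Thrampoulidis (2020) computed the nonvanishing errors of margin classifiers in Gaussian models. The closest positive results concern linear regression with noise that has an atom at zero. There a loss with a corner can recover the coefficients exactly (Candès & Tao, 2005), with sharp thresholds for Gaussian designs (Thrampoulidis, Abbasi, & Hassibi, 2018; Bellec & Koriyama, 2023). We borrow that mechanism and the associated conic geometry (Donoho & Tanner, 2009; Amelunxen, Lotz, McCoy, & Tropp, 2014; Oymak & Tropp, 2018). Like Candès and Sur (2020), we condition on the active predictors and treat the others as a random subspace.

In SDR, no atom is assumed in the regression error. The pile is selected by the machine and depends on its estimated slope and intercept. We have to show that this pile survives sampling, and we do so without a nondegeneracy condition.

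Section 2 defines the threshold. Section 3 proves that it is sharp and applies it to PDWD and PSVM. Section 4 optimizes it over losses for a binary index, and Section 5 contains a discussion.

## 2 | THE PILING THRESHOLD

We first recall the estimator and state the model. We then define the threshold through the optimality condition of the population problem.

### 2.1 | Review of principal machines

Let $\tilde Y=1$ if $Y>q$ and $\tilde Y=-1$ otherwise, for a fixed dividing point $q$. Given $n$ independent observations, a principal machine finds $(\hat\psi,\hat t)$ by minimizing

$$
\psi^T\hat\Sigma\psi+\frac1n\sum_{i=1}^n\ell\big(\tilde Y_i\{\psi^T(X_i-\bar X)-t\}\big),\tag{1}
$$

where $\hat\Sigma$ is the sample covariance matrix with divisor $n$. PSVM uses $\ell(u)=\lambda(1-u)_+$. PDWD uses the differentiable loss

$$
\ell(u)=\begin{cases}2\sqrt\lambda-\lambda u,&u<\lambda^{-1/2},\\ 1/u,&u\ge\lambda^{-1/2}.\end{cases}
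$$

We write $X=(Z^T,W^T)^T$ and make three assumptions.

**(A1)** The law of $(Z,Y)$ is fixed, and $Z\in\mathbb R^d$ has a finite nonsingular covariance matrix. The response is noisy: $\rho(Z)=P(\tilde Y=1\mid Z)$ lies in $(0,1)$ with positive probability.

**(A2)** The $k=p-d$ coordinates of $W$ are independent of each other and of $(Z,Y)$. They have a common fixed symmetric law with variance one and a finite fifth absolute moment. Also $k/n\to\gamma\in(0,1)$.

**(A3)** The loss $\ell:\mathbb R\to[0,\infty)$ is fixed, convex, nonincreasing and $\Lambda$-Lipschitz, with $\beta:=-\ell'(0+)>0$.

The hinge, logistic and PDWD losses satisfy (A3). The space $\mathcal S=\mathbb R^d\times\{0\}$ is a dimension reduction subspace and satisfies the linearity condition. Since (1) is affine equivariant, the results also cover invertible affine images of $X$, with distances measured in the coordinates $(Z,W)$. In particular, the method is not told which directions are noise.

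### 2.2 | Scores and the threshold

By Jensen's inequality, the population version of (1) gives $W$ a zero coefficient. Put $T=(1,Z^T)^T$ and $f_\theta=\theta^TT$. The population problem is then to minimize

$$
L(\theta)=\operatorname{var}(f_\theta)+E\,\ell(\tilde Yf_\theta).
$$

This function is convex. It is also coercive, because $\ell(u)\ge\beta(-u)_+$ and both labels occur. Its minimizers form a compact set $\Theta_0$, and they share one slope $\psi_0$ because the variance is strictly convex in the slope.

Define the random interval

$$
I_\theta=2(f_\theta-Ef_\theta)+\tilde Y\,\partial\ell(\tilde Yf_\theta).
$$

A point $\theta$ minimizes $L$ if and only if some random variable $g\in I_\theta$ satisfies $E(gT)=0$.

Fix $\theta_0\in\Theta_0$ and write $I=I_{\theta_0}$. Let $G$ be standard normal and independent of $(Z,\tilde Y)$. We call a random variable $g$, defined jointly with $(Z,\tilde Y,G)$, a *score* if

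$$
g\in I\ \text{ almost surely},\qquad E(gT)=0.
$$

The conditional expectation of a score given $(Z,\tilde Y)$, or given $(Z,\tilde Y,G)$, is again a score. The *piling threshold* is

$$
\gamma_c=\sup_{g\text{ a score}}\frac{\{E(gG)\}^2}{E(g^2)}.\tag{2}
$$

It measures how well a score can imitate pure noise. There is room to do so only where $I$ has positive length. This happens with probability

$$
\pi=P\{\ell\text{ is not differentiable at }\tilde Yf_{\theta_0}\},
$$

which is the mass piled on the corners of the loss.

**Lemma 1.** *Under (A1) and (A3), the following hold.*

*(i) The set of scores does not depend on $\theta_0\in\Theta_0$, and $\kappa:=\inf_g(Eg^2)^{1/2}>0$.*

*(ii) We have $\gamma_c\le\pi$ and $\gamma_c<1$.*

*(iii) We have $\gamma_c>0$ if and only if, for some score $g$, the variable $E(g\mid Z,\tilde Y)$ is interior to $I$ with positive probability.*

*(iv) The threshold is given by*

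$$
1-\gamma_c=\inf_{u>0}\ \sup_{\mu\in\mathbb R^{d+1}}\Big[E\operatorname{dist}^2(G+\mu^TT,\,uI)-E(\mu^TT)^2\Big].\tag{3}
$$

*Proof.* (i) Write a score as $2(f_{\theta_0}-Ef_{\theta_0})+\tilde Ys$ with $s\in\partial\ell(\tilde Yf_{\theta_0})$, so that $E(\tilde Ys)=0$. Another minimizer $\theta_1$ differs only in its intercept, say by $c$. In the inequality

$$
\ell(\tilde Yf_{\theta_1})\ge\ell(\tilde Yf_{\theta_0})+c\tilde Ys
$$

the two sides have the same expectation. Equality therefore holds almost surely, and $s\in\partial\ell(\tilde Yf_{\theta_1})$.

For fixed $Z$, one of the two labels has a nonpositive margin, where all subgradients are at most $-\beta$. The intervals $I$ for the two labels are thus at least $\beta$ apart. Hence $Eg^2\ge(\beta^2/4)E\min\{\rho(Z),1-\rho(Z)\}>0$.

(ii) Where $I$ is a point, $g$ is a function of $(Z,\tilde Y)$ and contributes nothing to $E(gG)$. The Cauchy–Schwarz inequality on the remaining event gives $\gamma_c\le\pi$.

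By the symmetry of $G$,

$$
1-\gamma_c=\inf_{u>0}\ \inf_gE(G-ug)^2.\tag{4}
$$

For $u>2/\kappa$ the expectation exceeds one. For smaller $u$, the variable $ug$ lies in an interval of length at most $2\Lambda/\kappa$ that is independent of $G$. The expectation is then bounded away from zero.

(iii) Put $m=E(g\mid Z,\tilde Y)$. If $m$ is almost surely an endpoint of $I$, then $g=m$ and $E(gG)=0$. Otherwise, for small $\zeta>0$, the variable $m+\zeta\operatorname{sign}(G)1\{[m-\zeta,m+\zeta]\subset I\}$ is a score that is positively correlated with $G$.

(iv) For fixed $u$, the function

$$
v\mapsto\inf\{E(G-h)^2:h\in uI,\ E(hT)=v\}
$$

is convex. It is lower semicontinuous by weak compactness of bounded sets in $L^2$. Its value at zero is therefore the value of the Lagrangian dual. Now

$$
E(G-h)^2-2\mu^TE(hT)=E(G+\mu^TT-h)^2-E(\mu^TT)^2.
$$

Minimizing pointwise over $h\in uI$ and using (4) gives (3). ∎

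## 3 | ASYMPTOTIC ANALYSIS

We express the sample problem in terms of fitted values, and then apply a known result on random null spaces.

Let $\mathbf T$ and $\mathbf W$ be the matrices with rows $T_i^T$ and $W_i^T$. Let $V_0$ be the column space of $\mathbf T$, and $V$ that of $(\mathbf T,\mathbf W)$. Write $\langle f,g\rangle_n=n^{-1}f^Tg$, with norm $\|\cdot\|_n$. Problem (1) is to minimize

$$
J_n(f)=\operatorname{var}_n(f)+n^{-1}\sum_i\ell(\tilde Y_if_i)
$$

over $f\in V$. Define

$$
D(f)=\{g\in\mathbb R^n:\ g_i\in2(f_i-\bar f)+\tilde Y_i\,\partial\ell(\tilde Y_if_i)\text{ for all }i\}.
$$

For $g\in D(f)$ and any $f'$,

$$
J_n(f')\ge J_n(f)+\langle g,f'-f\rangle_n+\operatorname{var}_n(f'-f).\tag{5}
$$

A vector $f$ in a subspace minimizes $J_n$ over that subspace if and only if $D(f)$ contains a vector orthogonal to the subspace.

We use three standard facts.

First, $(\mathbf T,\mathbf W)$ has full column rank with probability tending to one. Indeed, $\mathbf T$ eventually has full rank. Each column of $\mathbf W$ lies in the span of the preceding columns with probability at most $\omega^{n-p}$, where $\omega<1$ is the largest atom of the noise law. By (5), $\hat\psi$ is then unique.

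Second, with probability tending to one, $\|\mathbf Wb\|_n\le3|b|$ for all $b$ (Yin, Bai, & Krishnaiah, 1988).

Third, the convex functions $\theta\mapsto J_n(\mathbf T\theta)$ converge almost surely to $L$, locally uniformly. In particular the *oracle estimator* $\tilde\psi$, computed from $Z$ alone, converges almost surely to $\psi_0$.

For a compact set $K\subset\mathbb R^n\setminus\{0\}$, its statistical dimension is

$$
\delta(K)=E\max_{g\in K}\frac{(\mathbf G^Tg)_+^2}{|g|^2},\qquad \mathbf G=(G_1,\dots,G_n)^T\sim N(0,I_n).
$$

We need the following asymptotic form of Theorem I of Oymak and Tropp (2018).

**Proposition 1.** *Let $\mathbf W$ satisfy (A2). Let $K_n\subset\mathbb R^n\setminus\{0\}$ be nonrandom nonempty compact sets with $\liminf\delta(K_n)/n>0$. The probability that $\mathbf W^Tg=0$ for some $g\in K_n$ tends to zero if $\limsup\delta(K_n)/n<\gamma$. It tends to one if the $K_n$ are convex and $\liminf\delta(K_n)/n>\gamma$.*

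The next lemma takes sample subgradients to the limit. Convergence in $W_2$ means weak convergence together with convergence of second moments. It holds almost surely for the empirical laws of independent copies of a square-integrable vector.

**Lemma 2.** *Consider a sequence of arrays $(Z_i,\tilde Y_i,A_i)$ whose empirical laws converge in $W_2$ to that of $(Z,\tilde Y,A)$, where $A$ is an auxiliary vector. Suppose that $\|f^{(n)}-\mathbf T\theta\|_n\to0$, and that the $\|\cdot\|_n$-distance from $g^{(n)}$ to $D(f^{(n)})$ tends to zero. Along a subsequence, the empirical law of $(Z_i,\tilde Y_i,A_i,g_i^{(n)})$ converges in $W_2$ to that of a vector $(Z,\tilde Y,A,g)$ with $g\in I_\theta$ almost surely.*

*Proof.* We may assume that $g_i^{(n)}=2(f_i^{(n)}-\bar f^{(n)})+\tilde Y_is_i$, with $s_i\in\partial\ell(\tilde Y_if_i^{(n)})$. Since $|s_i|\le\Lambda$, the empirical laws of $(Z_i,\tilde Y_i,A_i,f_i^{(n)},s_i)$ have a subsequence that converges in $W_2$. In the limit the fourth component is $f_\theta$. The graph of $\partial\ell$ is closed, so the fifth lies in $\partial\ell(\tilde Yf_\theta)$. ∎

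We can now prove the main result. Write $\hat\psi=(\hat\psi_Z,\hat b)$, where $\hat b$ is the coefficient of $W$.

**Theorem 1.** *Assume (A1)–(A3).*

*(a) If $\gamma<\gamma_c$, then $P(\hat\psi_Z=\tilde\psi\text{ and }\hat b=0)\to1$.*

*(b) If $\gamma>\gamma_c$, there is a constant $c>0$ such that $P\{|\hat b|\ge c\max(1,|\hat\psi|)\}\to1$. Thus $\hat\psi$ is inconsistent, and its angle with $\mathcal S$ stays bounded away from zero.*

*Proof.* We take $(Z_i,\tilde Y_i,G_i)$ from a single infinite sequence, and apply Proposition 1 conditionally on the $(Z_i,\tilde Y_i)$. Almost sure bounds on $\max_g\langle\mathbf G,g\rangle_n^2/\|g\|_n^2$ pass to $\delta/n$ by Fubini's theorem and uniform integrability, since this ratio is at most $\|\mathbf G\|_n^2$.

*Part (a), Step 1: the part of the pile on which scores can vary.* Among the scores that are functions of $(Z,\tilde Y)$, choose $m$ to maximize the probability of

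$$
Q=\{m\text{ is interior to }I\}.
$$

A countable convex combination of a maximizing sequence attains the maximum. By Lemma 1(iii), $P(Q)>0$.

Let $H$ be the range of $E(TT^T1_Q)$, so that $T\in H$ almost surely on $Q$. Fix $\zeta>0$ so small that $M=E(TT^T1_{Q_\zeta})$ also has range $H$, where

$$
Q_\zeta=\{[m-\zeta,m+\zeta]\subset I,\ |T|\le1/\zeta\}.
$$

We claim that

$$
g'\in I\ \text{ and }\ E(g'T1_{Q^c})\in H\quad\Longrightarrow\quad g'=m\ \text{ almost surely on }Q^c.\tag{6}
$$

Put $m'=E(g'\mid Z,\tilde Y)$ and $v=E\{(m'-m)T1_{Q^c}\}$. Then $v\in H$, because $E(mT1_{Q^c})=-E(mT1_Q)\in H$. With $M^+$ the pseudoinverse, for small $s>0$ the variable

$$
m+s\{(m'-m)1_{Q^c}-v^TM^+T\,1_{Q_\zeta}\}
$$

is a score. It is interior to $I$ on $Q$, and also wherever $m'\ne m$ on $Q^c$. Maximality forces $m'=m$ on $Q^c$. There $m$ is an endpoint of $I$, so $g'=m$. This proves (6).

*Step 2: a sample fit that keeps this pile.* Let $\tilde\theta$ minimize $J_n(\mathbf T\theta)$ over $\theta\in\theta_0+H^\perp$, and put $\tilde f=\mathbf T\tilde\theta$. We write $i\in Q$ when observation $i$ falls in $Q$. For such $i$ we have $\tilde f_i=\theta_0^TT_i$.

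The vector $(1,0,\dots,0)^T$ is not in $H^\perp$, so $\theta_0$ is the only point of $\Theta_0$ in $\theta_0+H^\perp$. Hence $\tilde\theta\to\theta_0$ almost surely.

Optimality gives a vector $\tilde g\in D(\tilde f)$ with $\sum_i\tilde g_iT_i\in H$, and therefore $\sum_{i\notin Q}\tilde g_iT_i\in H$. Apply Lemma 2 with $A=(1_Q,m)$. Every subsequential limit satisfies the hypothesis of (6), so

$$
n^{-1}\sum_{i\notin Q}(\tilde g_i-m_i)^2\to0\quad\text{almost surely}.\tag{7}
$$

*Step 3: a sample score correlated with noise.* Choose a score $g=g(Z,\tilde Y,G)$ whose correlation with $G$ exceeds $\sqrt\gamma$. After replacing $g$ by $(1-s)g+sm$ for a small $s>0$, we may assume that it is at least $s\zeta$ from the endpoints of $I$ on $Q_\zeta$. By (6), $g=m$ on $Q^c$. Write $g_i=g(Z_i,\tilde Y_i,G_i)$.

For $i\in Q$, the interval defining the $i$th coordinate of $D(\tilde f)$ is $I_i+\Delta_n$, where

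$$
\Delta_n=2\Big(Ef_{\theta_0}-n^{-1}\sum_j\tilde f_j\Big)\to0.
$$

Define

$$
r_n=\frac1n\sum_{i\notin Q}\tilde g_iT_i+\frac1n\sum_{i\in Q}(g_i+\Delta_n)T_i,\qquad
M_n=\frac1n\sum_{i\in Q_\zeta}T_iT_i^T.
$$

Then $r_n\in H$, and (7) gives $r_n\to E(gT)=0$. The matrices $M_n$ converge to $M$ and eventually have range $H$. Consequently $w_n=M_n^+r_n\to0$. Set

$$
g_i^*=\begin{cases}\tilde g_i,&i\notin Q,\\ g_i+\Delta_n-w_n^TT_i\,1\{i\in Q_\zeta\},&i\in Q.\end{cases}
$$

For large $n$ the last correction is smaller than $s\zeta$. Hence $g^*$ belongs to

$$
K_n=D(\tilde f)\cap V_0^\perp.
$$

In particular $\tilde f$ minimizes $J_n$ over all of $V_0$, so it is an oracle fit. Moreover $\langle\mathbf G,g^*\rangle_n/\|g^*\|_n$ converges to the correlation of $g$ with $G$.

The set $K_n$ is compact and convex, and depends only on the $(Z_i,\tilde Y_i)$. By Lemmas 1(i) and 2, it excludes zero for large $n$. We have shown that $\liminf\delta(K_n)/n>\gamma$. By Proposition 1, with probability tending to one some vector in $K_n$ is orthogonal to the columns of $\mathbf W$. Then $\tilde f$ minimizes $J_n$ over $V$, which proves (a).

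*Part (b).* Fix $\gamma'\in(\gamma_c,\gamma)$. Let $K_n(\eta)$ be the set of $g\in V_0^\perp$ that lie within $\eta$ of $D(f)$ for some $f$ within $\eta$ of $\mathbf T\Theta_0$. Distances are in $\|\cdot\|_n$. This set is compact and does not depend on $\mathbf W$.

There is an $\eta>0$ with the following property. Whenever the empirical law of $(Z_i,\tilde Y_i,G_i)$ is within $\eta$ of its population law in $W_2$, every $g\in K_n(\eta)$ satisfies

$$
\|g\|_n\ge\kappa/2,\qquad \langle\mathbf G,g\rangle_n\le\sqrt{\gamma'}\,\|g\|_n.
$$

If not, let $\eta\to0$ along a sequence of counterexamples, and use the compactness of $\Theta_0$ and Lemma 2. The limit is a score that contradicts either the definition of $\kappa$ or (2).

Adjoin to $K_n(\eta)$ the unit sphere of a coordinate subspace of dimension $\lfloor\gamma'n\rfloor$. The union eventually excludes zero, and its statistical dimension divided by $n$ tends to $\gamma'$. By Proposition 1, with probability tending to one no vector in $K_n(\eta)$ is orthogonal to the columns of $\mathbf W$. But the fit $\hat f=\mathbf T\hat\theta+\mathbf W\hat b$ has a vector in $D(\hat f)\cap V^\perp$. Therefore

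$$
\operatorname{dist}(\hat f,\mathbf T\Theta_0)>\eta\tag{8}
$$

with probability tending to one.

Suppose that $|\hat b|\le c_1\le1$. Then $\|\hat f-\mathbf T\hat\theta\|_n\le3c_1$. Since $\operatorname{var}_n(\hat f)\le J_n(0)=\ell(0)$,

$$
J_n(\mathbf T\hat\theta)\le J_n(\hat f)+Cc_1\le\min_\theta J_n(\mathbf T\theta)+Cc_1,
$$

where $C$ depends only on $\ell$. By convexity and locally uniform convergence to $L$, this places $\hat\theta$ in any prescribed neighbourhood of $\Theta_0$ once $c_1$ is small and $n$ is large. That contradicts (8). Hence $|\hat b|>c_1$ with probability tending to one, for some fixed $c_1>0$.

Finally, $\operatorname{var}_n(\hat\psi_Z^TZ)^{1/2}\le\ell(0)^{1/2}+3|\hat b|$. Thus $|\hat\psi|\le C'(1+|\hat b|)$, and (b) follows. ∎

We first apply the theorem in cases where nothing piles up.

**Corollary 1.** *Assume (A1)–(A3). Suppose that $\ell$ is differentiable, or that $Z$ has a Lebesgue density and $\psi_0\ne0$. Then $\gamma_c=0$, and $\hat\psi$ is inconsistent for every $\gamma\in(0,1)$.*

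*Proof.* A convex function has at most countably many corners, so $\pi=0$ in both cases. Apply Lemma 1(ii) and Theorem 1(b). ∎

Normal predictors with a noisy response meet the hypotheses of Theorem 5 of Randall et al. (2020). Corollary 1 shows that its conclusion fails for the estimator computed in their Section 2.3, for every fixed $\lambda$. With discrete active predictors, the hinge loss behaves differently.

**Corollary 2.** *Assume (A1), let $Z$ have finite support, and let $\ell(u)=\lambda(1-u)_+$ with any $\lambda>0$. Suppose that no event $A$ of positive probability, determined by $(Z,\tilde Y)$, satisfies $E(\tilde Y1_A)=0$. Then $\gamma_c>0$. If $Y$ is a function of $Z$ plus an independent nondegenerate normal error, the supposition holds for all but finitely many dividing points $q$.*

*Proof.* Scores have the form $2(f_{\theta_0}-Ef_{\theta_0})-\lambda\tilde Y\alpha$, where $0\le\alpha\le1$ and $E(\tilde Y\alpha)=0$. If $\gamma_c=0$, Lemma 1(iii) shows that $\alpha=1_A$ for an event $A$ determined by $(Z,\tilde Y)$. This event contains all observations with a nonpositive margin, so $P(A)>0$ by (A1). This contradicts the supposition.

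With normal errors, fix a nonempty set of pairs $(z,\tilde y)$. The corresponding $E(\tilde Y1_A)$ is strictly decreasing in $q$, so it vanishes at most once. There are finitely many such sets. ∎

For example, take Model I of Randall et al. (2020), $Y=X_1+X_2+\text{normal error}$, with all predictors independent random signs. Fix $\lambda$ and finitely many dividing points outside the exceptional set. If $\gamma$ is below the least of their thresholds, then with probability tending to one the PSVM candidate matrix $\sum_r\hat\psi_r\hat\psi_r^T$ is exactly the oracle matrix bordered by zeros. Each PDWD vector, in contrast, keeps a nonvanishing angle with the first two coordinate directions.

The next proposition shows that this contrast does not require exact discreteness or an exact corner.

**Proposition 2.** *Assume (A1)–(A3) with normal $W$. There are constants $C,\sigma_0>0$ such that, with probability tending to one, the following holds for all $\sigma\le\sigma_0$. Replace $\ell$ by a nonnegative loss within $\sigma$ of it uniformly, and replace the $Z_i$ by vectors $Z_i^*$ with $n^{-1}\sum_i|Z_i^*-Z_i|^2\le\sigma^2$. Then any resulting minimizer satisfies $|\hat\psi^*-\hat\psi|^2\le C\sigma$.*

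*Proof.* The projection of $\mathbf W$ on $V_0^\perp$ is a standard normal $(n-d-1)\times k$ matrix. With probability tending to one, its least singular value is of order $\sqrt n$. Together with the bound on $\|\mathbf Wb\|_n$, this gives $\psi^T\hat\Sigma\psi\ge c|\psi|^2$ for all $\psi$.

The perturbation moves a fitted vector by at most $\sigma|\psi|$. Each of the two minimizers has fitted variance at most $\ell(0)+\sigma$ in its own problem. Both slopes are therefore bounded when $\sigma_0$ is small, and the two objectives differ by $O(\sigma)$ at each minimizer. Hence the perturbed solution minimizes the original objective to within $O(\sigma)$. Now apply (5) at $\hat f$, with a subgradient orthogonal to $V$. ∎

For normal $W$, a vanishing continuous jitter of $Z$ thus leaves PSVM consistent below its threshold and PDWD inconsistent, although the predictors then have a density for every $n$. The generalized DWD loss of Wang and Zou (2018) with exponent $r$ is within $1/(r+1)$ of the hinge loss. Letting $r\to\infty$ therefore restores consistency below the PSVM threshold.

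## 4 | THE BEST LOSS FOR A BINARY INDEX

Lemma 1 shows that no loss satisfying (A3) has threshold one when the response is noisy. We now determine how close one can get in a basic example.

Let $Z=\pm1$ with equal probabilities. Let $\tilde Y=Z$, except that the label is flipped with probability $\epsilon\in(0,1/2)$, independently of $Z$. Here $\mathcal S$ is a line, so Theorem 1(a) gives exact recovery of the direction whenever $\psi_0\ne0$.

Let $\Gamma(\epsilon)$ be the supremum of $\gamma_c$ over all losses that satisfy (A3) and give $\psi_0\ne0$. Write $\Psi(x)=E\{(G-x)_+^2\}$.

**Theorem 2.** *In this model,*

$$
1-\Gamma(\epsilon)=\inf_{a_1,a_2>0}\ \sup_{\mu\in\mathbb R}\Big[(1-\epsilon)\{\Psi(a_1+\mu)+\Psi(a_2-\mu)\}+\epsilon\Psi(\mu-a_1-2a_2)-\mu^2\Big].\tag{9}
$$

*As $\epsilon\to0$,*

$$
1-\Gamma(\epsilon)=\{18+o(1)\}\,\epsilon\log(1/\epsilon).
$$

*For small $\epsilon$, PSVM with $\lambda=4$ has $\psi_0=1$, and its value of $1-\gamma_c$ has the same expansion.*

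*Proof.* By symmetry we can take $f_{\theta_0}=\psi_0Z$. Since $\epsilon<1/2$, a nonzero $\psi_0$ is positive.

Put $h=gZ$ and $G'=GZ$. Then $G'$ is standard normal and independent of $(Z,\tilde Y)$, and $E(G-ug)^2=E(G'-uh)^2$. The interval allowed for $h$ depends only on whether the label is flipped. By taking a conditional expectation, we may assume that $h$ depends only on $G'$ and the flip. The condition $E(gT)=0$ then reduces to $Eh=0$.

Let $B=-\ell'(\psi_0-)$. On correct labels,

$$
h\in2\psi_0+\partial\ell(\psi_0)\subset[2\psi_0-B,\,2\psi_0].
$$

On flipped labels, convexity gives

$$
h\in2\psi_0-\partial\ell(-\psi_0)\subset[2\psi_0+B,\,\infty).
$$

With $a_1=B-2\psi_0$ and $a_2=2\psi_0$, we obtain

$$
Eh=0,\qquad -a_1\le h\le a_2\ \text{ on correct labels},\qquad h\ge a_1+2a_2\ \text{ on flipped labels}.\tag{10}
$$

The zero mean forces $a_1>0$.

Conversely, let a bounded $h$ satisfy (10), and rescale so that $a_2=2$. For large $B'$, the variable $hZ$ is a score at $f_\theta=Z$ for the loss

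$$
\ell(u)=(a_1+2)(1-u)_++B'(-1-u)_+.
$$

This loss satisfies (A3) and therefore has $\psi_0=1$. An unbounded square-integrable solution of (10) is an $L^2$ limit of bounded ones. To see this, truncate it from above and restore its mean by mixing with the variable equal to $a_2$ on correct labels and $a_1+2a_2$ on flipped ones.

By (4), $1-\Gamma(\epsilon)$ is thus the infimum of $E(G'-h)^2$ over $a_1,a_2>0$ and $h$ satisfying (10). The duality argument of Lemma 1(iv) gives (9).

For the expansion, put $x=\min(a_1,a_2)$. On correct labels, one endpoint of the allowed interval is at distance $x$ from zero. On flipped labels, $h\ge3x$. Hence

$$
E(G'-h)^2\ge(1-\epsilon)\Psi(x)+9\epsilon x^2.
$$

Fix $\eta\in(0,2)$. If $x^2\le(2-\eta)\log(1/\epsilon)$, the first term is at least $\epsilon^{1-\eta/2+o(1)}$, which is much larger than $\epsilon\log(1/\epsilon)$. Otherwise the second term is at least $9(2-\eta)\epsilon\log(1/\epsilon)$. Therefore

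$$
1-\Gamma(\epsilon)\ge\{18-o(1)\}\epsilon\log(1/\epsilon).
$$

For PSVM with $\lambda=4$, at $f_\theta=Z$, the constraints are $h\in[-2,2]$ on correct labels and $h=6$ on flipped ones. Take

$$
x=\sqrt{2\log(1/\epsilon)},\qquad s=\frac{3\epsilon}{1-\epsilon},\qquad \epsilon\le\frac14.
$$

Let $\bar G$ be $G'$ clipped to $[-x,x]$. Define $h$ by setting $xh/2=(1-s)\bar G-sx$ on correct labels and $xh/2=3x$ on flipped ones. This $h$ meets the constraints and has mean zero, so $\psi_0=1$. Since $\Psi(x)\le e^{-x^2/2}=\epsilon$, equation (4) gives

$$
1-\gamma_c\le\epsilon(1+9x^2)+4\Psi(x)+8s^2x^2=18\epsilon\log(1/\epsilon)+O(\epsilon).
$$

This matches the lower bound. ∎

For PSVM with $\lambda=4$ and $\epsilon\le1/4$, formula (3) becomes

$$
1-\gamma_c=\inf_{x>0}\ \sup_{\mu}\Big[(1-\epsilon)\{\Psi(x+\mu)+\Psi(x-\mu)\}+\epsilon\{1+(3x-\mu)^2\}-\mu^2\Big].
$$

Table 1 gives approximate values of this expression.

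**TABLE 1** Threshold $\gamma_c$ for the binary index

| Flip probability $\epsilon$ | 0.01 | 0.05 | 0.10 |
|---|---|---|---|
| PSVM, $\lambda=4$ | 0.76 | 0.44 | 0.25 |
| PDWD, any fixed $\lambda$ | 0 | 0 | 0 |

## 5 | DISCUSSION

Under (A1)–(A3), the suggestion of Randall et al. (2020) that piling can stabilize the hyperplane is correct in a strong form: no principal machine is consistent with proportionally many noise predictors unless it piles the data. The piling that matters is already present in the population. Piling that arises only from overfitting a continuous distribution does not restore consistency. The condition $p<n$ is not sufficient for any loss in the class, but Theorem 2 shows that PSVM approaches it for a binary index as the label noise vanishes.

Theorem 1(a) fixes the estimator at its oracle value, which is useful only when $\psi_0\ne0$. With unbalanced classes, the hinge loss can return a zero slope (Rifkin, Pontil, & Verri, 1999; Chang, Park, & Yan, 2026). The same mechanism can then preserve an uninformative solution.

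We have kept the dividing points and the active dimension fixed, and have not treated the boundary $\gamma=\gamma_c$. Theorem 1(b) concerns each hyperplane separately, as does the consistency claim that it corrects. Finally, the bounds apply to convex principal machines and are not information-theoretic. For an exactly binary index with Gaussian noise predictors, lattice methods succeed with $n$ close to $p$ (Zadik, Song, Wein, & Bruna, 2022).
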